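# A Hybrid CG-Like Algorithm for Constrained Monotone Equations with One Linear Minimization per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muangchoo and Phiangsungnoen proved that a hybrid conjugate gradient (CG) method, which projects onto the constraint set in every iteration, converges for solvable monotone Lipschitz equations. We show that, for a compact convex constraint set, the projection can be replaced by one linear minimization and an explicit projection onto a halfspace. The iterates converge to a solution if the operator is continuous and satisfies a Minty condition on $\mathbf R^n$. If it is monotone and Lipschitz on $\mathbf R^n$, the feasible output of iteration $k$ has residual $O(k^{-1/2})$. For a monotone operator with any concave modulus of continuity $\psi$, a variant reaches residual $O(\psi(D/\sqrt N))$ with $N$ linear minimizations, where $D$ is the diameter of the set. In dimension at least $8N+4$, no deterministic or randomized method that accesses the set only through $N$ linear minimizations achieves a better order.

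*Mathematics Subject Classification.* 65K05, 90C56, 90C60.

*Key words and phrases.* Nonlinear equations, conjugate gradient, linear minimization oracle, global convergence, oracle complexity.

## 1. Introduction

Given a nonempty closed convex set $\mathcal A\subseteq\mathbf R^n$ and a continuous operator $H:\mathbf R^n\to\mathbf R^n$, we seek
$$y\in\mathcal A\quad\text{with}\quad H(y)=0. \tag{1.1}$$
Derivative-free methods for large problems of this form usually combine a CG direction with the hyperplane technique of Solodov and Svaiter [21]. Muangchoo and Phiangsungnoen [16] proposed such a method, HYBRIDSCG, whose parameter blends the Polak–Ribière–Polyak (PRP), Liu–Storey (LS), Fletcher–Reeves (FR) and conjugate descent (CD) formulas. Their main result [16, Theorem 3.4] states that the iterates converge to a solution when $H$ is monotone and Lipschitz and (1.1) is solvable. It gives no rate, and each iteration needs an exact projection onto $\mathcal A$.

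For related methods, the Lipschitz assumption has been removed by Ibrahim et al. [10] and Hamiss et al. [7], who retain the projection. Kimiaei et al. [13] proved a best-iterate rate $O(k^{-1/2})$ for unconstrained equations.

On sets such as nuclear-norm balls, a projection costs much more than a call to a *linear minimization oracle* (LMO), which minimizes a linear function over $\mathcal A$; see [3]. Gonçalves and Menezes [6] allow approximate projections in (1.1), and these can be computed by an inner Frank–Wolfe loop. The standard estimates for such a nested scheme give $O(\varepsilon^{-2})$ outer steps with $O(\varepsilon^{-2})$ calls each, hence $O(\varepsilon^{-4})$ calls for a residual $\varepsilon$.

LMO methods for monotone variational inequalities appear in [8, 9, 12], but solving the variational inequality does not solve (1.1). For example, let $H$ be a quarter turn of the plane and $\mathcal A$ a segment through the origin. Every point of $\mathcal A$ solves the variational inequality, and only the origin solves (1.1).

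For nonsmooth convex minimization, optimal LMO counts were obtained by Thekumparampil et al. [22] and by Asgari and Neely [1]. The method of [1] is the closest predecessor of ours. It keeps a feasible and an unconstrained sequence, passes their accumulated difference to the LMO, and bounds the objective value at the feasible average.

We use this accumulated difference too, but we impose the supporting halfspace that it defines as a constraint on the next iterate. This is Blackwell's approachability rule [2]; see [20] for its formulation through support functions. Halfspace projections have replaced $P_{\mathcal A}$ before [4, 5]. The point of the present choice is that a single halfspace per iteration preserves Fejér monotonicity exactly and also forces feasibility.

For a solvable problem (1.1) with $\mathcal A$ compact, we prove the following.

1. With the direction and line search of [16], a restart test, and one LMO call per iteration, the iterates converge to a solution. Continuity and a Minty condition on $\mathbf R^n$ suffice (Theorem 3.8(i)).
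2. Under the assumptions of [16] on $H$, a residual $\varepsilon$ is reached at a feasible point with $O(\varepsilon^{-2})$ LMO calls and $O(\varepsilon^{-2})$ evaluations of $H$. The Lipschitz constant, the diameter and $\varepsilon$ need not be known (Theorem 3.8(ii)).
3. For monotone operators with any concave modulus of continuity, the best residual attainable with $N$ LMO calls is determined up to an absolute constant in dimension $n\ge 8N+4$ (Theorems 4.1 and 4.2). In particular, the LMO count in item 2 has optimal order.

Theorem 3.8 also covers exact projections onto arbitrary closed convex sets, so it contains [16, Theorem 3.4]. We know of no earlier LMO method with the guarantees in items 1 and 2 for general monotone operators. As in [16], $H$ may be evaluated outside $\mathcal A$.

Section 2 describes the method and Section 3 analyzes it. Section 4 treats other moduli of continuity and the lower bound. Section 5 gives an application to image restoration.

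**Notation.** The norm is Euclidean, $H_k=H(y_k)$, $P_C$ is the projection onto a closed convex set $C$, and $[s]_+=\max\{s,0\}$. The solution set of (1.1) is $Sol(\mathcal A,H)$. When $\mathcal A$ is compact, $D$ is its diameter. A *modulus* is a continuous, concave, nondecreasing function $\psi$ on $[0,\infty)$ that vanishes only at $0$. It is subadditive, and $\psi(cs)\le c\psi(s)$ for $c\ge1$. We say that $H$ *has modulus* $\psi$ if $\|H(y)-H(y')\|\le\psi(\|y-y'\|)$ on $\mathbf R^n$.

## 2. Hybrid PRP-LS-FR-CD with linear minimization

Let $\gamma_k$ be the point found by the line search from $y_k$, and put $s_k=\gamma_k-y_k$, $g_k=H(\gamma_k)$ and $z_{k-1}=H_k-H_{k-1}$. The parameter and direction of [16] are
$$\beta_k=\frac{\omega_1H_k^Tz_{k-1}+\omega_2\|H_k\|^2}{\omega_3\|H_{k-1}\|-\omega_4d_{k-1}^TH_{k-1}},\qquad d_k=-H_k+\beta_k\Big(s_{k-1}-\frac{H_k^Ts_{k-1}}{\|H_k\|^2}H_k\Big). \tag{2.1}$$
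We use them when $k\ge1$ and
$$\sigma\|s_{k-1}\|\le\|H_{k-1}\|,\qquad \sigma\|y_k-y_{k-1}\|\le2\|H_{k-1}\|. \tag{2.2}$$
Otherwise we restart with $\beta_k=0$ and $d_k=-H_k$.

The hyperplane step produces a point $v_k$. From $v_k$ and a stored vector $q_k$ we compute the next iterate $y_{k+1}$ and a point $a_k\in\mathcal A$ by one of two rules, fixed for the whole run.

**Rule (P)**, for any closed convex $\mathcal A$. Set $C_k=\mathcal A$ and $y_{k+1}=a_k=P_{\mathcal A}[v_k]$.

**Rule (L)**, for compact $\mathcal A$. Call the LMO to obtain $a_k\in\arg\max_{a\in\mathcal A}q_k^Ta$. Set $C_k=\{y:q_k^T(y-a_k)\le0\}$ and
$$y_{k+1}=P_{C_k}[v_k]=v_k-\frac{[q_k^T(v_k-a_k)]_+}{\|q_k\|^2}\,q_k,$$
with $y_{k+1}=v_k$ if $q_k=0$.

Under either rule, given a weight $\lambda_k>0$, we update
$$q_{k+1}=q_k+\lambda_k(y_{k+1}-a_k),\qquad \Lambda_{k+1}=\sum_{i=0}^k\lambda_i,\qquad x_{k+1}=\frac1{\Lambda_{k+1}}\sum_{i=0}^k\lambda_ia_i. \tag{2.3}$$
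The output is $x_k$. It lies in $\mathcal A$ and can be updated recursively.

We use the following assumptions.

**Assumption 2.1.** $Sol(\mathcal A,H)\neq\emptyset$.

**Assumption 2.2.** $H$ is continuous, and $H(y)^T(y-\bar y)\ge0$ for all $y\in\mathbf R^n$ and $\bar y\in Sol(\mathcal A,H)$.

**Assumption 2.3.** $H$ is monotone on $\mathbf R^n$.

**Assumption 2.4.** $H$ is $L$-Lipschitz on $\mathbf R^n$.

Assumption 2.2 is the Minty condition. Every continuous monotone or pseudomonotone operator satisfies it.

---

**Algorithm 1.**

**Input.** A point $y_0\in\mathcal A$, a rule (P) or (L), numbers $\omega_1,\dots,\omega_4\ge0$ with $\omega_3+\omega_4>0$, and $t,\sigma>0$, $\mu\in(0,1)$, $\theta\in(0,2)$, $\eta\ge0$. Put $q_0=0$ and $k=0$.

**Step 1.** If $H_k=0$, put $d_k=0$, $\gamma_k=y_k$, $\varphi_k=1/\sigma$ and go to Step 4.

**Step 2.** Compute $d_k$ by (2.1) if $k\ge1$ and (2.2) holds. Otherwise put $d_k=-H_k$.

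**Step 3.** Let $\alpha_k$ be the first of $t,t\mu,t\mu^2,\dots$ for which $\gamma_k=y_k+\alpha_kd_k$ satisfies
$$-H(\gamma_k)^Td_k\ge\sigma\alpha_k\|d_k\|^2. \tag{2.4}$$
Put $\varphi_k=g_k^T(y_k-\gamma_k)/\|g_k\|^2$.

**Step 4.** Put $v_k=y_k-\theta\varphi_kg_k$ and $\lambda_k=\max\{\varphi_k,\eta\}$.

**Step 5.** Apply the chosen rule and (2.3). Increase $k$ by one and return to Step 1.

---

In practice one stops when $\|H(x_k)\|$ is small enough. We analyze the infinite sequence.

## 3. Theoretical results

Assumptions 2.1 and 2.2 hold throughout this section. Let $y^*$ be a solution nearest to $y_0$ and let $R=\|y_0-y^*\|$. We exclude the trivial case $R=0$. Put
$$p_k=v_k-y_{k+1},\qquad B=\begin{cases}0&\text{under (P)},\\ R+D&\text{under (L)}.\end{cases}$$

**Lemma 3.1.** *Algorithm 1 is well defined. For every $k$ we have $H_k^Td_k=-\|H_k\|^2$ and*
$$\sigma\|s_k\|^2\le-g_k^Ts_k=\varphi_k\|g_k\|^2,\qquad 0<\varphi_k\le1/\sigma. \tag{3.1}$$
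*If $H_k\ne0$, then $\|H_k\|\le\|d_k\|\le\|H_k\|+|\beta_k|\|s_{k-1}\|$, where the last term is absent at a restart. If also $\alpha_k<t$, then*
$$\|H_k\|^2<\big(\|H(y_k+s_k/\mu)-H_k\|+\sigma\|s_k\|/\mu\big)\|d_k\|. \tag{3.2}$$

*Proof.* The case $H_k=0$ is immediate, so let $H_k\neq0$. If (2.2) holds, then $H_{k-1}\ne0$, since otherwise $y_k=y_{k-1}$. By induction, the denominator of $\beta_k$ equals $\omega_3\|H_{k-1}\|+\omega_4\|H_{k-1}\|^2>0$. The vector multiplying $\beta_k$ in (2.1) is the component of $s_{k-1}$ orthogonal to $H_k$. This gives the identity for $H_k^Td_k$ and both bounds on $\|d_k\|$.

As the trial step tends to $0$, the left side of (2.4) tends to $\|H_k\|^2>0$ and the right side tends to $0$. Hence the line search terminates. Multiplying (2.4) by $\alpha_k$ gives the first part of (3.1). It follows that $\|g_k\|\ge\sigma\|s_k\|>0$ and $0<\varphi_k\le\|s_k\|/\|g_k\|\le1/\sigma$.

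If $\alpha_k<t$, the step $\alpha_k/\mu$ was rejected, so $-H(y_k+s_k/\mu)^Td_k<\sigma\|s_k\|\|d_k\|/\mu$. Adding $(H(y_k+s_k/\mu)-H_k)^Td_k$ to both sides yields (3.2). □

The next lemma concerns only Step 5.

**Lemma 3.2.** *Under either rule, for arbitrary points $v_k$ and weights $\lambda_k>0$, and for every $u\in\mathbf R^n$,*
$$\|y_{k+1}-u\|^2\le\|v_k-u\|^2-\|p_k\|^2+2\|p_k\|\operatorname{dist}(u,\mathcal A), \tag{3.3}$$
$$\|q_k\|^2\le\sum_{i<k}\lambda_i^2\|y_{i+1}-a_i\|^2. \tag{3.4}$$

*Proof.* We have $y_{k+1}=P_{C_k}[v_k]$ and $\mathcal A\subseteq C_k$. Hence $p_k^T(P_{\mathcal A}[u]-y_{k+1})\le0$, and so $p_k^T(u-y_{k+1})\le\|p_k\|\operatorname{dist}(u,\mathcal A)$. Insert this in the identity
$$\|y_{k+1}-u\|^2=\|v_k-u\|^2-\|p_k\|^2+2p_k^T(u-y_{k+1})$$
to get (3.3). Both rules give $q_k^T(y_{k+1}-a_k)\le0$. Therefore $\|q_{k+1}\|^2\le\|q_k\|^2+\lambda_k^2\|y_{k+1}-a_k\|^2$, which proves (3.4). □

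**Lemma 3.3.** *For every $u\in\mathbf R^n$,*
$$\|y_{k+1}-u\|^2\le\|y_k-u\|^2-2\theta\varphi_kg_k^T(\gamma_k-u)+\operatorname{dist}(u,\mathcal A)^2. \tag{3.5}$$
*The sequence $\|y_k-\bar y\|$ is nonincreasing for every solution $\bar y$, and*
$$\sum_{k\ge0}\big(\theta(2-\theta)\varphi_k^2\|g_k\|^2+\|p_k\|^2\big)\le R^2,\qquad \|q_k\|\le B\Big(\sum_{i<k}\lambda_i^2\Big)^{1/2}. \tag{3.6}$$
*In particular, $\sum_k\|y_{k+1}-y_k\|^2<\infty$.*

*Proof.* By (3.1), $g_k^T(y_k-u)=g_k^T(\gamma_k-u)+\varphi_k\|g_k\|^2$. Thus
$$\|v_k-u\|^2=\|y_k-u\|^2-2\theta\varphi_kg_k^T(\gamma_k-u)-\theta(2-\theta)\varphi_k^2\|g_k\|^2.$$
Combine this with (3.3). The inequality $-a^2+2ab\le b^2$ gives (3.5).

For a solution $u=\bar y$, the distance term in (3.3) vanishes and $g_k^T(\gamma_k-\bar y)\ge0$. This proves that $\|y_k-\bar y\|$ is nonincreasing. Summing with $\bar y=y^*$ gives the first bound in (3.6).

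We then have $\|y_{i+1}-a_i\|\le B$, so (3.4) gives the second bound. The last claim follows from $y_{k+1}-y_k=-\theta\varphi_kg_k-p_k$. □

**Lemma 3.4.** *Let Assumption 2.4 hold, and define*
$$\tau=1+\frac{(\omega_1+\omega_2)(\sigma+2L)LR}{\sigma^2(\omega_3+\omega_4LR)},\qquad \kappa=\frac1\sigma\Big(L+\max\Big\{\frac1t,\frac{(L+\sigma)\tau}\mu\Big\}\Big).$$
*Then $\kappa\ge1$, and for every $k$,*
$$\varphi_k\ge\frac1{\sigma\kappa^2},\qquad\|s_k\|\le\kappa\varphi_k\|g_k\|. \tag{3.7}$$
*Each iteration uses at most $2+\big[\log_{1/\mu}\big(t(L+\sigma)\tau^2/\mu\big)\big]_+$ evaluations of $H$.*

*Proof.* Clearly $\kappa\ge1$, and the claims hold when $H_k=0$. Let $H_k\ne0$. We first show that $\|d_k\|\le\tau\|H_k\|$. This is trivial at a restart. Otherwise put $h=\|H_{k-1}\|$, so that $h\le LR$ by Lemma 3.3. By (2.2), both $\|z_{k-1}\|$ and $\|H_k\|$ are at most $(1+2L/\sigma)h$, and $\|s_{k-1}\|\le h/\sigma$. Hence
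$$|\beta_k|\|s_{k-1}\|\le\frac{(\omega_1+\omega_2)(\sigma+2L)}{\sigma^2}\cdot\frac h{\omega_3+\omega_4h}\,\|H_k\|\le(\tau-1)\|H_k\|.$$

If $\alpha_k=t$, then $\|s_k\|\ge t\|H_k\|$. If $\alpha_k<t$, then (3.2) gives $\mu\|H_k\|^2<(L+\sigma)\|s_k\|\|d_k\|$, whence
$$\|H_k\|<\frac{(L+\sigma)\tau}\mu\|s_k\|,\qquad\alpha_k>\frac\mu{(L+\sigma)\tau^2}.$$
The second inequality bounds the number of trials. In both cases $\|g_k\|\le\|H_k\|+L\|s_k\|\le\sigma\kappa\|s_k\|$. Together with $\varphi_k\ge\sigma\|s_k\|^2/\|g_k\|^2$, this proves (3.7). □

**Lemma 3.5.** *Without any Lipschitz assumption, $H_k\to0$.*

*Proof.* Suppose that $\|H_k\|\ge c>0$ for all $k$ in an infinite set $I$. The sequence $\{y_k\}$ is bounded, $y_k-y_{k-1}\to0$, and $H$ is uniformly continuous on bounded sets. So $\|H_{k-1}\|\ge c/2$ for large $k\in I$, and $\beta_k$ is bounded on $I$.

Whenever $\beta_k\ne0$, (2.2) bounds $\|s_{k-1}\|$. Hence $d_k$, $\gamma_k$ and $g_k$ are bounded on $I$. Since $\varphi_k\|g_k\|\to0$ by (3.6), inequality (3.1) gives $s_k\to0$ on $I$. Because $\|d_k\|\ge c$, also $\alpha_k\to0$ on $I$.

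Thus (3.2) applies for large $k\in I$. Its right side tends to zero and its left side is at least $c^2$, a contradiction. □

Bound (3.6) directly controls only an average of the $y_k$. The next lemma shows that the iterates themselves come arbitrarily close to $\mathcal A$.

**Lemma 3.6.** *If $0<\lambda_-\le\lambda_k\le\lambda_+$ for all $k$, then $\liminf_{k\to\infty}\operatorname{dist}(y_k,\mathcal A)=0$.*

*Proof.* Put $w_k=y_k-P_{\mathcal A}[y_k]$ and $b_k=w_k^Tq_k$. Then $\|w_k\|\le R$, and $\|w_k-w_{k-1}\|\le\|y_k-y_{k-1}\|$ because $I-P_{\mathcal A}$ is nonexpansive. By (3.6), $\|q_k\|\le B\lambda_+\sqrt k$, so $|b_k|\le RB\lambda_+\sqrt k$.

Since $a_{k-1}\in\mathcal A$, we have $w_k^T(y_k-a_{k-1})\ge\|w_k\|^2$. Therefore
$$\begin{aligned}\lambda_-\|w_k\|^2&\le w_k^T(q_k-q_{k-1})=b_k-b_{k-1}-(w_k-w_{k-1})^Tq_{k-1}\\&\le b_k-b_{k-1}+B\lambda_+\sqrt k\,\|y_k-y_{k-1}\|.\end{aligned}$$
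Divide by $k$ and sum over $1\le k\le K$. Since $b_0=0$,
$$\sum_{k=1}^K\frac{b_k-b_{k-1}}k=\frac{b_K}K+\sum_{k=1}^{K-1}\frac{b_k}{k(k+1)}=O(1).$$
The Cauchy–Schwarz inequality and Lemma 3.3 give $\sum_{k\le K}k^{-1/2}\|y_k-y_{k-1}\|=O(\sqrt{\log K})$. Consequently
$$\sum_{k=1}^K\frac{\|w_k\|^2}k=O\big(\sqrt{\log K}\big).$$
If $\liminf\|w_k\|$ were positive, the left side would grow at least like a multiple of $\log K$. □

The last lemma converts an averaged inequality into a residual bound. It uses test points only on a small sphere, and these may lie outside $\mathcal A$.

**Lemma 3.7.** *Let $H$ be monotone with modulus $\psi$. Let $\hat\gamma=\sum_i\pi_i\gamma_i$ be a convex combination of arbitrary points, and let $\|x-\hat\gamma\|\le\rho$ with $\rho>0$. Suppose that, for some $M\ge0$,*
$$\sum_i\pi_iH(\gamma_i)^T(\gamma_i-u)\le M\rho\quad\text{whenever }\|u-\hat\gamma\|=\rho.$$
*Then $\|H(x)\|\le M+2\psi(\rho)$.*

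*Proof.* Monotonicity gives $H(u)^T(\hat\gamma-u)\le M\rho$ for these $u$. If $H(\hat\gamma)\ne0$, choose $u=\hat\gamma-\rho H(\hat\gamma)/\|H(\hat\gamma)\|$. Then $H(u)^T(\hat\gamma-u)\ge\rho(\|H(\hat\gamma)\|-\psi(\rho))$. So in all cases $\|H(\hat\gamma)\|\le M+\psi(\rho)$. Finally, $\|H(x)-H(\hat\gamma)\|\le\psi(\rho)$. □

**Theorem 3.8.** *Let Assumptions 2.1 and 2.2 hold. Run Algorithm 1 with rule (P), or with rule (L) if $\mathcal A$ is compact.*

*(i) If $\eta>0$, or if Assumption 2.4 holds, then $\{y_k\}$ and $\{x_k\}$ converge to the same solution of (1.1).*

*(ii) If Assumptions 2.3 and 2.4 hold and $0\le\eta\le1/(\sigma\kappa^2)$, for instance $\eta=0$, then for every $k\ge1$,*
$$\|H(x_k)\|\le\Big(2L+\frac{10\sigma\kappa^2}\theta\Big)\frac{\kappa(B+\chi R)}{\sqrt k},\qquad\chi=\Big(1+\frac{(\kappa+\theta)^2}{\theta(2-\theta)}\Big)^{1/2}. \tag{3.8}$$
*Under rule (L), the point $x_k\in\mathcal A$ is computed with $k$ LMO calls, $O(k)$ evaluations of $H$, and no projection onto $\mathcal A$.*

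*Proof.* (i) By (3.1), $\lambda_k\le\max\{\eta,1/\sigma\}$. The weights are also bounded away from zero, either by $\eta$ or by (3.7). Lemmas 3.5 and 3.6 show that the bounded sequence $\{y_k\}$ has a cluster point $\bar y\in\mathcal A$ with $H(\bar y)=0$. Since $\|y_k-\bar y\|$ is nonincreasing, $y_k\to\bar y$.

By (2.3),
$$x_k=\hat y_k-\frac{q_k}{\Lambda_k},\qquad\text{where}\quad\hat y_k=\frac1{\Lambda_k}\sum_{i<k}\lambda_iy_{i+1}. \tag{3.9}$$
Here $\Lambda_k\ge k\inf_i\lambda_i$, so $\hat y_k\to\bar y$. Also $\|q_k\|=O(\sqrt k)$ by (3.6). Hence $x_k\to\bar y$.

(ii) By (3.7), $\lambda_i=\varphi_i$ for all $i$. Fix $k$ and put
$$\pi_i=\varphi_i/\Lambda_k,\qquad\hat\gamma=\sum_{i<k}\pi_i\gamma_i,\qquad\rho=\kappa(B+\chi R)/\sqrt k.$$
From $1/(\sigma\kappa^2)\le\varphi_i\le1/\sigma$ we obtain
$$\Lambda_k\ge\frac k{\sigma\kappa^2},\qquad\sum_{i<k}\pi_i^2\le\frac1{\sigma\Lambda_k}\le\frac{\kappa^2}k. \tag{3.10}$$
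Thus (3.6) and (3.9) give $\|\hat y_k-x_k\|\le\kappa B/\sqrt k$.

Next, $\gamma_i-y_{i+1}=s_i+\theta\varphi_ig_i+p_i$. By (3.7) and the Cauchy–Schwarz inequality,
$$\|\gamma_i-y_{i+1}\|^2\le\big((\kappa+\theta)\varphi_i\|g_i\|+\|p_i\|\big)^2\le\chi^2\big(\theta(2-\theta)\varphi_i^2\|g_i\|^2+\|p_i\|^2\big).$$
By (3.6) these terms sum to at most $\chi^2R^2$. So (3.10) gives $\|\hat\gamma-\hat y_k\|\le\kappa\chi R/\sqrt k$, and therefore $\|\hat\gamma-x_k\|\le\rho$.

Let $\|u-\hat\gamma\|=\rho$. Since $x_k\in\mathcal A$, we have $\operatorname{dist}(u,\mathcal A)\le2\rho$. Both $y_0$ and $\hat y_k$ lie within distance $R$ of $y^*$, and $R\le\rho\sqrt k$. Hence $\|y_0-u\|\le2R+2\rho\le4\rho\sqrt k$. Summing (3.5) yields
$$2\theta\sum_{i<k}\varphi_ig_i^T(\gamma_i-u)\le\|y_0-u\|^2+k\operatorname{dist}(u,\mathcal A)^2\le20k\rho^2.$$
By (3.10), the hypothesis of Lemma 3.7 holds with $M=10\sigma\kappa^2\rho/\theta$. That lemma, with $\psi(s)=Ls$, proves (3.8). The evaluation count follows from Lemma 3.4. □

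**Remark 3.9.** Let $H$ be monotone and use rule (P). Then (3.1) gives $\sigma\|s_k\|^2\le-H_k^Ts_k$, so $\sigma\|s_k\|\le\|H_k\|$. Moreover, $\|y_{k+1}-y_k\|\le\theta\varphi_k\|g_k\|\le2\|s_k\|$. Hence (2.2) always holds, and $\{y_k\}$ is the HYBRIDSCG sequence with zero tolerance, whatever $\eta$ is.

Theorem 3.8(i) therefore gives [16, Theorem 3.4] without Lipschitz continuity. It also admits $\omega_4=0$, the PRP and FR choices in [16], which the proof there excludes by dividing by $\omega_4$. This special case is in the spirit of [7, 10]. The main new content of the theorem is rule (L).

**Remark 3.10.** Take $\sigma=L$, $t=1/L$, $\mu=1/2$, $\theta=1$, $\eta=0$ and $\omega_1+\omega_2\le L\omega_4$. Then $\tau\le4$ and $\kappa\le17$, and an iteration uses at most eight evaluations of $H$. Under rule (L), since $R\le D$, bound (3.8) becomes $\|H(x_k)\|\le cLD/\sqrt k$ with an absolute constant $c$.

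## 4. Other moduli of continuity and optimality

In this section $\mathcal A$ is compact, with $D>0$. Rule (L) also gives a rate for operators that are not Lipschitz. For this we replace the CG step by an extragradient step [14] whose test has a tolerance, as in universal gradient methods [17]. The variant needs $D$ and a budget $N$, but not the modulus.

---

**Algorithm 2.**

**Input.** A point $y_0\in\mathcal A$ and an integer $N\ge1$. If $H_0=0$, return $y_0$. Otherwise put $r=D/\sqrt N$, $q_0=0$ and $\alpha_{-1}=D/\|H_0\|$. Perform Steps 1 and 2 for $k=0,\dots,N-1$, and return $x_N$.

**Step 1.** Let $\alpha_k$ be the first of $\alpha_{k-1},\alpha_{k-1}/2,\dots$ for which $\gamma_k=y_k-\alpha_kH_k$ satisfies
$$2\alpha_k^2\|H(\gamma_k)-H_k\|^2\le\|\gamma_k-y_k\|^2+r^2. \tag{4.1}$$
If a trial step falls below $r/(3\|H_0\|)$, stop and return $y_0$.

**Step 2.** Put $v_k=y_k-\alpha_kH(\gamma_k)$ and $\lambda_k=1$. Apply rule (L) and (2.3).

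---

**Theorem 4.1.** *Let (1.1) be solvable, and let $H$ be monotone with modulus $\psi$. Algorithm 2 uses at most $N$ LMO calls and $5N$ evaluations of $H$, and returns a point $x\in\mathcal A$ with*
$$\|H(x)\|\le91\,\psi(D/\sqrt N).$$

*Proof.* We may assume $H_0\ne0$. Since $\psi(s)\le\psi(r)\max\{1,s/r\}$, test (4.1) holds for every step at most $r/(\sqrt2\,\psi(r))$. Also $\alpha_{-1}\ge D/\psi(D)\ge r/\psi(r)$. Hence every trial step exceeds $r/(3\psi(r))$.

If the algorithm stops early, it follows that $\|H_0\|<\psi(r)$, and the bound holds. The stopping test allows at most $1+\log_2(3\sqrt N)$ halvings in total. So at most $2N+1+\log_2(3\sqrt N)\le5N$ evaluations are made.

Suppose now that all $N$ iterations are performed. Keep the notation $s_k,g_k,p_k$. For every $u$,
$$\|v_k-u\|^2=\|y_k-u\|^2-2\alpha_kg_k^T(\gamma_k-u)-\|s_k\|^2+\|v_k-\gamma_k\|^2.$$
Test (4.1) says that $2\|v_k-\gamma_k\|^2\le\|s_k\|^2+r^2$. With (3.3) we obtain
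$$\begin{aligned}\|y_{k+1}-u\|^2\le{}&\|y_k-u\|^2-2\alpha_kg_k^T(\gamma_k-u)-\|v_k-\gamma_k\|^2\\&-\|p_k\|^2+2\|p_k\|\operatorname{dist}(u,\mathcal A)+r^2.\end{aligned}\tag{4.2}$$

Take for $u$ a solution $y^*$ and sum. For $k\le N$,
$$\|y_k-y^*\|^2+\sum_{i<k}\big(\|v_i-\gamma_i\|^2+\|p_i\|^2\big)\le D^2+Nr^2=2D^2.$$
Thus $\|y_k-a\|\le3D$ for all $a\in\mathcal A$, and $\sum_{i<N}\|\gamma_i-y_{i+1}\|^2\le4D^2$. By (3.4), $\|q_N\|/N\le3r$. So $\hat\gamma=N^{-1}\sum_{i<N}\gamma_i$ satisfies $\|\hat\gamma-x_N\|\le\rho:=5r$.

Now let $\|u-\hat\gamma\|=\rho$. Then $\operatorname{dist}(u,\mathcal A)\le10r$ and $\|y_k-u\|\le3D+10r\le13D$. By (4.2),
$$2g_k^T(\gamma_k-u)\le\frac{\|y_k-u\|^2-\|y_{k+1}-u\|^2+101r^2}{\alpha_k}.$$
Since $1/\alpha_k$ is nondecreasing, summation by parts gives
$$\frac1N\sum_{k<N}g_k^T(\gamma_k-u)\le\frac{169D^2+101Nr^2}{2N\alpha_{N-1}}=\frac{135r^2}{\alpha_{N-1}}\le81\psi(r)\rho.$$
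Lemma 3.7 yields $\|H(x_N)\|\le81\psi(r)+2\psi(5r)\le91\psi(r)$. □

For the lower bound, a *method* may know $H$ completely, together with $y_0$ and $D$. It learns about $\mathcal A$ only through the LMO. It may be randomized and may return an infeasible point.

The use of a simplex follows Jaggi [11] and Lan [15]. Here a zero of $H$ is promised to lie in $\mathcal A$, so we take an operator with many zeros and hide the feasible one by random signs.

**Theorem 4.2.** *Let $\psi$ be a modulus, $D>0$, $N\ge1$ and $n\ge8N+4$. There are a monotone operator $H$ on $\mathbf R^n$ with modulus $\psi$ and a point $y_0$ with the following property. For every method making at most $N$ LMO calls, there are a simplex $\mathcal A\ni y_0$ of diameter $D$ containing a zero of $H$, and an LMO for $\mathcal A$, such that the output $x$ satisfies*
$$\|H(x)\|+\psi(\operatorname{dist}(x,\mathcal A))\ge\frac1{180}\,\psi(D/\sqrt N)$$
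*with probability at least $1/4$.*

*Proof.* Put $m=8N+4$, $c=D/\sqrt2$ and $r=c/\sqrt m$. Define
$$H(y)=h(\|y\|)\frac y{\|y\|},\qquad H(0)=0,\qquad h(s)=\tfrac13\psi([s-r]_+).$$
This is the gradient of a convex function, so it is monotone.

To check the modulus, let $\|y\|\ge\|y'\|=s>0$ and $\delta=\|y-y'\|$. The unit vectors of $y$ and $y'$ are at distance at most $\min\{2,\delta/s\}$. Hence
$$\|H(y)-H(y')\|\le h(\|y\|)-h(s)+\tfrac13\psi(s)\min\{2,\delta/s\}\le\tfrac13\psi(\delta)+\tfrac23\psi(\delta).$$
The case $y'=0$ is immediate.

Let $e_i$ be the coordinate vectors. Put $\xi_1=1$, and let $\xi_2,\dots,\xi_m$ be independent uniform signs. Set
$$\mathcal A=\operatorname{conv}\{c\xi_ie_i:1\le i\le m\},\qquad y_0=ce_1,\qquad y^*=\frac cm\sum_{i=1}^m\xi_ie_i.$$
Then $\mathcal A$ has diameter $D$ and contains $y^*$. Since $\|y^*\|=r$, we have $H(y^*)=0$. Asked to maximize $w^Ta$, the oracle returns the maximizing vertex of least index.

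We first show that an accurate output must be near $y^*$. For $x\in\mathbf R^n$ put $\Delta=[\|x\|-r]_++\operatorname{dist}(x,\mathcal A)$ and $a=P_{\mathcal A}[x]$. Every point of $\mathcal A$ has inner product $r^2$ with $y^*$, and $\|a\|\le r+\Delta$. Therefore $\|a-y^*\|^2=\|a\|^2-r^2\le2r\Delta+\Delta^2$, and
$$\|x-y^*\|\le\Delta+\sqrt{2r\Delta+\Delta^2}.$$
In particular,
$$\|x-y^*\|\ge r/2\quad\Longrightarrow\quad\Delta\ge r/12. \tag{4.3}$$

Next we reveal the signs only as they are needed, with $\xi_1$ revealed at the start. Given a query $w$, inspect the unrevealed indices in order of decreasing $|w_i|$, breaking ties by least index. Stop at the first $i$ with $\xi_iw_i=|w_i|$, or when no index remains. The revealed signs then determine the oracle's answer.

Each inspection ends the process with probability at least $1/2$, so a query reveals at most two signs in expectation. After $N$ queries, the expected number of revealed signs is at most $2N+1=m/4$. By Markov's inequality, at least $m/2$ signs remain unrevealed with probability at least $1/2$.

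Condition on the revealed signs and on the method's random choices. The output $x$ is then fixed, and the remaining signs are independent and uniform. With conditional probability at least $1/2$, at least half of the remaining indices satisfy $\xi_ie_i^Tx\le0$. Each such index contributes at least $c^2/m^2=r^2/m$ to $\|x-y^*\|^2$.

Thus $\|x-y^*\|\ge r/2$ with probability at least $1/4$. By averaging, the same holds for some fixed choice of signs. On this event, (4.3), subadditivity and $r\ge D/(5\sqrt N)$ give
$$\|H(x)\|+\psi(\operatorname{dist}(x,\mathcal A))\ge\tfrac13\psi(\Delta)\ge\tfrac13\psi\Big(\frac D{60\sqrt N}\Big)\ge\frac1{180}\psi(D/\sqrt N).\qquad\square$$

For $\psi(s)=Ls^\nu$ with $0<\nu\le1$, Theorems 4.1 and 4.2 show that the dimension-free number of LMO calls needed for a feasible point with small residual $\varepsilon$ is
$$\Theta\big(D^2(L/\varepsilon)^{2/\nu}\big),$$
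with constants depending only on $\nu$. For $\nu=1$, Algorithm 1 attains this order by Remark 3.10, and its iterates converge as well. The lower bound concerns LMO calls, not evaluations of $H$.

## 5. Application in image restoration

Regard an image as a matrix with the Frobenius norm. Let $b$ be a noisy observation of it through a linear blurring operator $K$. Regularization by denoising [19] leads to the equation
$$H(y)=K^T(Ky-b)+\zeta\,(y-G(y))=0,$$
where $\zeta>0$ and $G$ is a denoiser. If $G$ is nonexpansive, then $H$ is monotone and Lipschitz with $L=\|K\|^2+2\zeta$. Denoisers often have nonsymmetric Jacobians [18]. In that case $H$ is not a gradient, and the Frank–Wolfe theory for minimization does not apply.

Suppose that the nuclear-norm ball $\mathcal A$ of radius $\varrho$ about the origin contains a zero of $H$, and start from $y_0=0$. A projection onto $\mathcal A$ generally requires a singular value decomposition. Rule (L) requires only a leading singular pair of $q_k$, and it returns a matrix $a_k$ of rank at most one.

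Since $D=2\varrho$, Theorem 3.8 with the parameters of Remark 3.10 produces images that converge to a solution and satisfy
$$x_k\in\mathcal A,\qquad\operatorname{rank}x_k\le k,\qquad\|H(x_k)\|=O(L\varrho/\sqrt k).$$
These are theoretical guarantees. No numerical experiments are reported here.

## 6. Conclusions

On a compact convex set, the hybrid PRP-LS-FR-CD method, supplemented by a restart test, can work with one linear minimization per iteration in place of the projection. Its iterates converge for solvable continuous equations satisfying the Minty condition. For monotone Lipschitz equations, its feasible output has residual $O(k^{-1/2})$, which is the optimal order in the number of linear minimizations in high dimension.

A fixed-budget variant is optimal in the same sense for every concave modulus of continuity. We have not shown that a single method can combine this optimal rate for every modulus with convergence of its iterates.
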